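# Deep Linear Network Dynamics from One Change of Basis: A Short Proof of the Mean Field Limit for Gaussian Weights and Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the dynamical mean field equations that Bordelon and Pehlevan (2025) derived for deep linear networks by a path integral. The setting is theirs: Gaussian initialization, isotropic Gaussian inputs, scalar output, fixed depth, a fixed number of steps, and width and sample size proportional to the input dimension. Before training starts, we rotate every layer so that all the random matrices take a staircase form. In this basis training involves a bounded number of coordinates, and each normalized matrix converges entrywise to a shift plus a multiple of a transposed shift. The first term is the Gaussian noise of the theory and the second is its response term. The same argument covers full batch gradient descent, online SGD with proportional batch size, and residual networks of fixed depth. It needs no nondegeneracy condition, no moment expansion, and no error estimates along the trajectory.

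## 1 Introduction

Deep linear networks have nonlinear training dynamics that can still be described exactly at large size. Bordelon and Pehlevan (2025) found such a description when the width, the sample size and the input dimension grow together. In their dynamical mean field theory (DMFT), each coordinate of the network follows a scalar process driven by Gaussian noise and a memory term. The train and test losses are determined by closed equations for correlation and response functions. This is the main result of their paper, and it underlies their study of width, depth and learning rate transfer.

Their derivation is a formal saddle point calculation. The difficulty in proving it is that each random matrix is applied repeatedly, along with its transpose, to vectors that depend on it. Existing rigorous methods either follow this dependence through training or expand it into moments. A linear network, however, can be rotated separately in every layer without changing its dynamics.

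***Can one choose the bases, before training, so that the mean field equations can be read off from the matrices?***

We show that one can, for Gaussian weights and isotropic Gaussian data, at fixed depth and for a fixed number of steps.

- We reduce any finite family of independent Gaussian matrices to a joint staircase form with independent entries (Lemma 4). The losses become fixed polynomials in boundedly many random variables, each of which converges to a constant.
- We obtain both the noise and the response terms from the identity $S_a^\top S_b=\delta_{ab}I$ for the limiting shifts.
- We deduce the DMFT for gradient descent and online SGD, including the asymptotic independence and law of individual coordinates (Theorem 1), and its residual version (Theorem 2).

The equations are due to Bordelon and Pehlevan. Our contribution is the proof, given in full in the appendices.

### 1.1 Related Works

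**Conditioning Along the Trajectory.** The standard rigorous method conditions each matrix on its earlier products (Bolthausen, 2014; Bayati and Montanari, 2011). It underlies the DMFT theorems of Celentano et al. (2021) and Gerbelot et al. (2024), and the Tensor Programs theorems of Yang (2020). Our replacement rule (9) is the linear case of Yang's rule, which we prove directly. The conditional laws in this method involve inverses of Gram matrices of the iterates, so a loss of rank in the limit must be excluded or controlled. The simplest general treatment we know is the coupling of Reeves (2025). Its bounds assume Lipschitz updates and a positive definite covariance, and they combine a stability estimate with Gaussian concentration. Other recent approaches use the cavity method (Dandi et al., 2026), Gaussian comparison (Panahi, 2026; Bosch, 2026), or diagram expansions (Gorini et al., 2026). These works allow entrywise nonlinearities, and ours does not.

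**Wide Linear Networks.** The closest description of the limit is that of Chizat et al. (2022). At fixed input dimension, they show that a wide linear network behaves like a deterministic infinite network whose initial hidden weights are sums of shifts, with coordinates in a basis of independent Gaussians. They prove this for three layers by the method of moments, which also allows non-Gaussian weights, and they outline the deeper case. We use the same picture of the limit, and replace the moment computation by an exact change of basis. The description of large Gaussian matrices by creation and annihilation operators goes back to Voiculescu (1991). For linear residual networks on a fixed training set, Zhang and Hayou (2026) compare the dynamics to a surrogate with deterministic coefficients and compute limits of traces. They also treat large depth.

**Householder Reductions.** Trotter (1984), Silverstein (1985) and Dumitriu and Edelman (2002) reduced a single Gaussian matrix to tridiagonal or bidiagonal form. Paquette and Trogdon (2023) used such models to analyze Krylov solvers. Staircase forms of deterministic operators are known in operator theory (Patnaik et al., 2020). Lemma 4 combines these ideas. Lu (2021) simulates general dynamics on a Gaussian matrix using reflections built from the iterates. Our reflections are built from the matrices alone, in a fixed order, so the reduced matrices have an explicit limit that does not depend on the algorithm.

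## 2 Deep Linear Networks on Gaussian Data

The network has $L\ge1$ hidden layers of width $N$ and acts on $\mathbf x\in\mathbb R^D$ by

$$
f(\mathbf x)=\frac{\sqrt D}{N\gamma_0}\,(\mathbf w^L)^\top\frac{W^{L-1}}{\sqrt N}\cdots\frac{W^1}{\sqrt N}\,\frac{W^0}{\sqrt D}\,\mathbf x ,\qquad \gamma_0>0 .
$$

The initial weights and the data matrix $X\in\mathbb R^{P\times D}$ have independent $\mathcal N(0,1)$ entries. The labels are $X\mathbf w_\star/\sqrt D+\sigma\boldsymbol\epsilon$. The teacher $\mathbf w_\star$ is deterministic, with $|\mathbf w_\star|^2/D\to1$. The noise is independent of the weights and inputs, and its entries are i.i.d. from a fixed law with mean zero and variance one.

Put $N_0=D$ and $N_\ell=N$ for $\ell\ge1$. At each step the current weights define the *fields*

$$
\begin{aligned}
&\mathbf g^L=\mathbf w^L,\qquad
\mathbf g^\ell=\tfrac1{\sqrt N}(W^\ell)^\top\mathbf g^{\ell+1}\quad(1\le\ell<L),\qquad
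\mathbf v=\mathbf w_\star-\tfrac{\sqrt D}{N\gamma_0}(W^0)^\top\mathbf g^1,\\
&\boldsymbol\Delta=\tfrac1{\sqrt D}X\mathbf v+\sigma\boldsymbol\epsilon,\qquad
\mathbf h^0=\tfrac{\sqrt D}{P}X^\top\boldsymbol\Delta,\qquad
\mathbf h^{\ell+1}=\tfrac1{\sqrt{N_\ell}}W^\ell\mathbf h^\ell\quad(0\le\ell<L).
\end{aligned}\tag{1}
$$

The test loss is $\mathcal L=|\mathbf v|^2/D+\sigma^2$ and the train loss is $\hat{\mathcal L}=|\boldsymbol\Delta|^2/P$. Gradient descent on $\hat{\mathcal L}/2$ with step size $\eta\gamma_0^2N$ reads

$$
W^\ell(t+1)=W^\ell(t)+\frac{\eta\gamma_0}{\sqrt{N_\ell}}\,\mathbf g^{\ell+1}(t)\mathbf h^\ell(t)^\top,\qquad
\mathbf w^L(t+1)=\mathbf w^L(t)+\eta\gamma_0\mathbf h^L(t).\tag{2}
$$

Each field belongs to a *space*. The input space contains $\mathbf v$ and $\mathbf h^0$, the sample space contains $\boldsymbol\Delta$, and hidden layer $\ell$ contains $\mathbf h^\ell$ and $\mathbf g^\ell$. A *site* is one coordinate of one space. The *correlation* of two vectors in the same space $\mathbb R^n$ is $\boldsymbol\phi\cdot\boldsymbol\psi/n$.

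### 2.1 The Proportional Limit of (S)GD

Let $D\to\infty$ with $N/D\to\nu\in(0,\infty)$, in one of two settings.

- **Setting 1 (full batch).** The same data are used at every step, and $P/D\to\alpha\in(0,\infty)$.
- **Setting 2 (online).** Step $t$ uses a fresh batch $X(t),\boldsymbol\epsilon(t)$ of size $B$ in place of $P$, and $B/D\to\alpha_B\in(0,\infty)$. Each batch has its own sample space.

The limit is described by scalar random variables, with expectation written $\langle\cdot\rangle$. In Setting 1 this *single-site process* is

$$
\begin{aligned}
g^L(t)&=r^L+\eta\gamma_0\sum_{s<t}h^L(s),\\
g^\ell(t)&=r^\ell(t)+\sum_{s<t}\big[R^{\ell+1}_{gu}(t,s)+\eta\gamma_0C_g^{\ell+1}(t,s)\big]h^\ell(s)\qquad(1\le\ell<L),\\
v(t)&=w_\star-r^0(t)-\sum_{s<t}\big[\gamma_0^{-1}R^1_{gu}(t,s)+\eta\, C^1_g(t,s)\big]h^0(s),\\
\Delta(t)&=u_\Delta(t)+\sigma\epsilon+\frac1\alpha\sum_{s<t}R^0_{vu}(t,s)\Delta(s),\\
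h^0(t)&=u^0(t)+\sum_{s\le t}R_\Delta(t,s)v(s),\\
h^{\ell+1}(t)&=u^{\ell+1}(t)+c_\ell\sum_{s\le t}R^\ell_{hr}(t,s)g^{\ell+1}(s)+\eta\gamma_0\sum_{s<t}C^\ell_h(t,s)g^{\ell+1}(s)\qquad(0\le\ell<L).
\end{aligned}\tag{3}
$$

Here $c_0=1/(\nu\gamma_0)$, and $c_\ell=1$ for $\ell\ge1$. The variable $r^L$ is standard Gaussian, $\epsilon$ has the law of the label noise, and $w_\star$ is any variable with $\langle w_\star^2\rangle=1$. The *sources* are centered Gaussian processes:

| Source | $u_\Delta$ | $u^0$ | $u^{\ell+1}$ | $r^0$ | $r^\ell\ (1\le\ell<L)$ |
|---|---|---|---|---|---|
| Covariance | $C_v$ | $C_\Delta/\alpha$ | $C_h^\ell$ | $C_g^1/(\nu\gamma_0^2)$ | $C_g^{\ell+1}$ |

These processes and $r^L,\epsilon,w_\star$ are mutually independent. The system is closed by $C_v(t,s)=\langle v(t)v(s)\rangle$, the analogous definitions of $C_\Delta,C_h^\ell,C_g^\ell$, and

$$
R^0_{vu}(t,s)=\frac{\partial v(t)}{\partial u^0(s)},\quad
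R_\Delta(t,s)=\frac{\partial\Delta(t)}{\partial u_\Delta(s)},\quad
R^\ell_{hr}(t,s)=\frac{\partial h^\ell(t)}{\partial r^\ell(s)},\quad
R^\ell_{gu}(t,s)=\frac{\partial g^\ell(t)}{\partial u^\ell(s)}.\tag{4}
$$

Successive substitution in (3) writes each variable as a linear form in the sources and $r^L,\epsilon,w_\star$. The derivatives in (4) are the coefficients of these forms. They are deterministic, so no average is needed.

In Setting 2, the equations for $\Delta$ and $h^0$ become

$$
\Delta(t)=u_\Delta(t)+\sigma\epsilon(t),\qquad h^0(t)=u^0(t)+v(t).\tag{5}
$$

Now $u_\Delta(t)$, $u^0(t)$ and $\epsilon(t)$ are independent across steps, with variances $C_v(t,t)$, $C_\Delta(t,t)/\alpha_B$ and $1$.

**Theorem 1.** *Fix $L,\eta,\gamma_0,\sigma$ and a number of steps $T$. In either setting, the single-site equations have a unique solution in law, and the following hold for the fields up to time $T$.*

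1. *For any two fields in the same space $\mathbb R^n$, we have $\boldsymbol\phi\cdot\boldsymbol\psi/n\to\langle\phi\psi\rangle$ in probability. In particular,*
$$\mathcal L(t)\to C_v(t,t)+\sigma^2,\qquad\hat{\mathcal L}(t)\to C_\Delta(t,t).$$
2. *The fields $\boldsymbol\phi$ can be jointly coupled to vectors $\bar{\boldsymbol\phi}$ whose sites carry independent copies of the single-site variables, with $w_\star$ set to $w_{\star,i}$ at input site $i$, so that in probability*
$$|\boldsymbol\phi-\bar{\boldsymbol\phi}|^2/n\to0,\qquad \phi_i-\bar\phi_i\to0\ \text{ for each fixed } i.$$
*At an input site, the second limit assumes that $w_{\star,i}$ stays bounded.*
3. *Suppose also that the noise is Gaussian, $|\mathbf w_\star|^2=D$, and the dimension ratios are within $O(1/D)$ of their limits. Then the error in part 1 is $O(D^{-1/2})$ in $L^p$ for every $p<\infty$.*

**Bias and Variance.** The teacher enters (3) only through the differences $w_\star-r^0(s)$. Setting $R^0_{vr}(t,s)=\partial v(t)/\partial r^0(s)$, we therefore have

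$$v(t)=\sum_{s\le t}R^0_{vr}(t,s)\,[r^0(s)-w_\star]+\sum_{s<t}R^0_{vu}(t,s)\,u^0(s).$$

Squaring and averaging gives Bordelon and Pehlevan's decomposition of the test loss. In Setting 1 it reads

$$
\begin{aligned}
\lim\mathcal L(t)=\sigma^2+\Big(\sum_{s\le t}R^0_{vr}(t,s)\Big)^2
&+\frac1{\nu\gamma_0^2}\sum_{s,s'\le t}R^0_{vr}(t,s)R^0_{vr}(t,s')C^1_g(s,s')\\
&+\frac1\alpha\sum_{s,s'<t}R^0_{vu}(t,s)R^0_{vu}(t,s')C_\Delta(s,s').
\end{aligned}
$$

**Comparison with the Printed Equations.** Our statement corrects three small points in the displays of Bordelon and Pehlevan.

- The response sums in the $h$ equations include $s=t$. For example, when $\sigma=0$, (1) gives $\mathbf h^0(0)\cdot\mathbf v(0)/D=\hat{\mathcal L}(0)$ exactly, whereas a strict sum would predict zero.
- The coefficient of $C_g^1$ in the $v$ equation is $\eta$, as in their Appendices A.1 and A.3. Their Appendix A.2 prints $\eta\gamma_0$.
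- In Setting 2, $u_\Delta$ is independent across steps. Only its variance enters the other equations.

**The Idea of the Proof.** Rotating the domain and range of one Gaussian matrix brings it to the form

$$
\begin{pmatrix}
*&*&\chi&0&0&0&0&\cdots\\
\chi&*&*&*&\chi&0&0&\\
0&*&*&*&*&*&\chi&\\
0&\chi&*&*&*&*&*&\\
0&0&*&*&*&*&*&\\
\vdots&&&&&&&\ddots
\end{pmatrix}.\tag{6}
$$

Column $j$ ends at row $2j$, and row $i$ ends at column $2i+1$. Each $*$ is a standard Gaussian, and each $\chi$ is the length of a Gaussian vector of nearly full dimension. After normalization only the $\chi$ entries survive.

The lower edge is a shift. It copies a vector into new coordinates and preserves inner products, which produces a noise source. The upper edge undoes the corresponding shift of the transposed matrix. It extracts the part of a vector that came from earlier uses of the transpose, which is the response. With longer steps, all the matrices of the network can be put in this form at once.

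## 3 Residual Networks at Fixed Depth

Replace each hidden factor $W^\ell/\sqrt N$, for $1\le\ell<L$, by $I+\beta W^\ell/\sqrt N$, both in $f$ and in (1). The update (2) of these matrices gains a factor $\beta$. The hidden layers now form a single space, so one site carries the variables of all of them.

**Theorem 2.** *For fixed $\beta$ and $L$, Theorem 1 holds for the residual network, with the equations for $g^\ell$ and $h^{\ell+1}$, $1\le\ell<L$, replaced by*

$$
\begin{aligned}
g^\ell(t)&=g^{\ell+1}(t)+\beta r^\ell(t)+\beta\sum_{s<t}\big[R^{\ell+1}_{gu}(t,s)+\eta\gamma_0\beta\,C_g^{\ell+1}(t,s)\big]h^\ell(s),\\
h^{\ell+1}(t)&=h^\ell(t)+\beta u^{\ell+1}(t)+\beta\sum_{s\le t}R^\ell_{hr}(t,s)g^{\ell+1}(s)+\eta\gamma_0\beta^2\sum_{s<t}C_h^\ell(t,s)g^{\ell+1}(s).
\end{aligned}\tag{7}
$$

## Discussion

The proof is short because the randomness is dealt with before the dynamics are considered. Lemma 4 does condition on parts of the matrices, but it never refers to an iterate. This removes several steps of the earlier proofs:

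- No Gram matrix of iterates is inverted, so singular covariances need no separate treatment.
- Continuity of one polynomial replaces the operator norm bounds, concentration inequalities and stability estimates.
- The basis is orthonormal by construction, so no moments have to be counted.
- The response is found by applying a transposed shift to a linear form, without Gaussian integration by parts.

**Limitations and Future Directions.** The argument uses rotation invariance, so it needs linear activations, Gaussian weights and isotropic Gaussian inputs. The number of coordinates it keeps grows at least exponentially in $LT$, and (3) remains the better tool for computation. We do not treat the further extensions in Bordelon and Pehlevan's paper, such as infinite depth, multiple outputs, or the approximate theory for power law data. Nor do we prove their numerical findings on learning rate transfer. The staircase form is exact at finite size, so it may be useful for computing finite width corrections.

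## A Proof of the Mean Field Equations

We use two standard facts about Gaussians. A standard Gaussian vector is invariant in law under orthogonal maps. Gram–Schmidt applied to a square standard Gaussian matrix gives a Haar orthogonal matrix, whose law is unchanged by multiplication on either side by a fixed orthogonal matrix. Limits of random quantities are in probability.

### A.1 Separating the Random Matrices from the Updates

Sum (2) over time and substitute into (1). Writing $\hat C$ for correlations at finite size, we get

$$
\begin{aligned}
\mathbf g^L(t)&=\mathbf w^L(0)+\eta\gamma_0\sum_{s<t}\mathbf h^L(s),\\
\mathbf g^\ell(t)&=\tfrac1{\sqrt N}W^\ell(0)^\top\mathbf g^{\ell+1}(t)+\eta\gamma_0\sum_{s<t}\hat C_g^{\ell+1}(t,s)\,\mathbf h^\ell(s),\\
\mathbf v(t)&=\mathbf w_\star-\tfrac{\sqrt D}{N\gamma_0}W^0(0)^\top\mathbf g^1(t)-\eta\sum_{s<t}\hat C_g^1(t,s)\,\mathbf h^0(s),\\
\boldsymbol\Delta(t)&=\tfrac1{\sqrt D}X\mathbf v(t)+\sigma\boldsymbol\epsilon,\qquad\qquad
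\mathbf h^0(t)=\tfrac{\sqrt D}PX^\top\boldsymbol\Delta(t),\\
\mathbf h^{\ell+1}(t)&=\tfrac1{\sqrt{N_\ell}}W^\ell(0)\mathbf h^\ell(t)+\eta\gamma_0\sum_{s<t}\hat C_h^\ell(t,s)\,\mathbf g^{\ell+1}(s).
\end{aligned}\tag{8}
$$

At each step we evaluate these in the order $\mathbf g^L,\dots,\mathbf g^1,\mathbf v,\boldsymbol\Delta,\mathbf h^0,\dots,\mathbf h^L$. The proof uses only the following features of this computation.

There are finitely many spaces $\mathbb R^{n_k}$, and each ratio $n_k/D$ has a positive finite limit. Each space has one *seed* vector $\mathbf z_1$, with $|\mathbf z_1|^2/n_k\to1$. In (8) the seeds are $\mathbf w_\star$, $\boldsymbol\epsilon$ and $\mathbf w^L(0)$. We give every other space an independent standard Gaussian seed that is never used.

There are finitely many standard Gaussian matrices, independent of each other and of the seeds. Each maps a space to another space or to itself. List the matrices and their transposes together as $G_0,\dots,G_{d-1}$, so that $d\ge2$. Let $G_a$ map space $a^-$ to space $a^+$, and write

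$$G_{\bar a}=G_a^\top,\qquad\kappa_a=\lim\sqrt{n_{a^-}/n_{a^+}}.$$

A *scheme* is a finite list of instructions, independent of $D$. Each instruction produces one of the following vectors:

- a seed;
- a linear combination of earlier vectors of one space, whose coefficients are polynomials in earlier correlations and in the ratios $\sqrt{n_k/n_{k'}}$;
- a product $G_a\boldsymbol\phi/\sqrt{n_{a^-}}$, where $\boldsymbol\phi$ is an earlier vector.

The *single-site version* of a scheme replaces the seeds by independent scalars with second moment one. It replaces correlations by averages and ratios by their limits. It replaces each product by

$$
\frac{G_a\boldsymbol\phi}{\sqrt{n_{a^-}}}\ \rightsquigarrow\ u_{a,\phi}+\kappa_a\sum_\psi\frac{\partial\phi}{\partial u_{\bar a,\psi}}\,\psi,
\qquad\langle u_{a,\phi}\,u_{b,\psi}\rangle=\delta_{ab}\langle\phi\psi\rangle.\tag{9}
$$

The sum runs over the vectors $\boldsymbol\psi$ to which $G_{\bar a}$ has already been applied. The sources $u_{a,\phi}$ are centered, jointly Gaussian and independent of the seeds. Derivatives are coefficients of linear forms, as in (4). The sources are treated as distinct symbols even if their covariance is singular.

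Every coefficient in an instruction is determined by earlier instructions. Every source covariance is a Gram matrix of earlier variables. The single-site version therefore exists and is unique in law.

**Proposition 3.** *For every scheme, $\boldsymbol\phi\cdot\boldsymbol\psi/n\to\langle\phi\psi\rangle$ for any two of its vectors in the same space $\mathbb R^n$. Moreover, the vectors can be jointly coupled to vectors $\bar{\boldsymbol\phi}$ with the following properties.*

- *Given the seeds, the sites of the $\bar{\boldsymbol\phi}$ carry independent copies of the single-site variables, with the scalar seed set to the seed's entry at that site.*
- *We have $|\boldsymbol\phi-\bar{\boldsymbol\phi}|^2/n\to0$. Also $\phi_i-\bar\phi_i\to0$ at every fixed site whose seed entry is bounded in probability.*

### A.2 A Staircase Form for Several Gaussian Matrices

A family $O=(O_k)$ of orthogonal matrices, one for each space, acts by

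$$(O\cdot G)_a=O_{a^+}G_aO_{a^-}^\top .$$

Every integer $m\ge d$ can be written uniquely as $m=dj+a$ with $j\ge1$ and $0\le a<d$. Define *tail $m$* to be the part of column $j$ of $G_a$ in rows $i\ge m$.

We count an entry and its transposed copy as the same entry. The tails are then disjoint. Indeed, those of $G_a$ lie in different columns strictly below its diagonal, while those of $G_{\bar a}$ lie strictly above the diagonal of $G_a$.

Let $\chi_n$ denote the length of a standard Gaussian vector in $\mathbb R^n$.

**Lemma 4.** *Let $K\le\min_kn_k$. There is a family $O$, depending on $G$ and with $O_ke_1=e_1$ for all $k$, such that $J=O\cdot G$ has independent entries with the following laws. Each tail $m=dj+a\le K$ is $(\chi_{n_{a^+}-m+1},0,\dots,0)$. All other entries are standard Gaussian.*

*Proof.* We reduce the tails in increasing order. Suppose the description holds with the tails before $m=dj+a$ reduced. Then tail $m$ is a standard Gaussian vector. Let $H$ be the Householder reflection of the coordinates $i\ge m$ of space $a^+$ that sends this tail to its length times $e_m$. Act by $H$ in that space and by the identity in the others. Since $m\ge2$, this fixes $e_1$.

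For fixed $H$, this action is an orthogonal map on the Euclidean space of all matrix entries. Consider any $m'=dj'+a'\le m$. In every space the rotation fixes $e_{j'}$, because $j'<m$, and it preserves $\operatorname{span}\{e_i:i\ge m'\}$. So the action preserves the coordinate subspace of each tail $m'\le m$. Being orthogonal, it also preserves the coordinate subspace of all the remaining entries.

An earlier tail $m'$ is now a multiple of $e_{m'}$ with $m'<m$, so it is unchanged. Tail $m$ takes the stated form. Finally, $H$ depends only on tail $m$. Conditionally on the tails up to $m$, the remaining entries therefore undergo a fixed orthogonal map, and they stay independent standard Gaussians. ∎

On finitely supported sequences, define the shifts $S_ae_j=e_{dj+a}$. Their ranges use disjoint sets of coordinates and avoid the first coordinate, so

$$
S_a^\top S_b=\delta_{ab}I,\qquad S_a^\top e_1=0.\tag{10}
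$$

Fix $K$ and suppose $dj+a\le K$. By Lemma 4, column $j$ of $J_a$ ends in row $dj+a$ with a variable $\chi_{n_{a^+}-O(1)}$. If $j=di+\bar a$ for some $i\ge1$, then its entry in row $i$ is the first entry of tail $j$, a variable $\chi_{n_{a^-}-O(1)}$. Its other entries are zero or standard Gaussian. Since $\chi_n/\sqrt n\to1$,

$$
\frac{J_ae_j}{\sqrt{n_{a^+}}}\ \longrightarrow\ \big(S_a+\kappa_aS_{\bar a}^\top\big)e_j.\tag{11}
$$

### A.3 Proof of Proposition 3

Let the scheme contain $M$ products. Apply Lemma 4 with $K=d^{M+1}$, for $D$ large enough.

**Changing Basis.** In each space $\mathbb R^n$, extend the seed $\mathbf z_1$ by fresh standard Gaussian vectors $\mathbf z_2,\dots,\mathbf z_n$. Let $Q_k$ be the orthogonal matrix obtained from them by Gram–Schmidt. (If the seed is zero, an event of vanishing probability, use $e_1$ as the first column.)

Given the seeds, the $Q_k$ are independent, and each is uniform among orthogonal matrices with its prescribed first column. This law is unchanged by right multiplication by an orthogonal matrix fixing $e_1$. Hence, given the seeds, $QO$ is independent of $G$, and $Q\cdot J=(QO)\cdot G$ has the same law as $G$. We may therefore run the scheme with the matrices $Q\cdot J$.

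All three kinds of instruction commute with rotations. So each vector of the scheme is

$$
\boldsymbol\phi=\sqrt n\,Q_k\,\tilde\phi,\qquad\text{and}\qquad \boldsymbol\phi\cdot\boldsymbol\psi/n=\tilde\phi\cdot\tilde\psi.\tag{12}
$$

Here $\tilde\phi$ is computed by the same instructions, with seeds $(|\mathbf z_1|/\sqrt n)\,e_1$, matrices $J_a/\sqrt{n_{a^+}}$, and ordinary dot products as correlations.

**Taking the Limit.** The rotated seeds are supported on indices below $d$. For $q\le M$, the matrix $J_a$ maps vectors supported below $d^q$ to vectors supported below $d^{q+1}$. Thus every $\tilde\phi$ lies in $\mathbb R^K$, and only columns covered by (11) are used.

The coordinates of $\tilde\phi$ are therefore polynomials, independent of $D$, in the first $K$ entries of these normalized columns, the normalized seed lengths, and the ratios $\sqrt{n_k/n_{k'}}$. All these arguments converge to constants. Hence $\tilde\phi\to\phi^\infty$, where $\phi^\infty$ is the deterministic vector computed with seeds $e_1$ and matrices $S_a+\kappa_aS_{\bar a}^\top$. By (12), correlations converge to $\phi^\infty\cdot\psi^\infty$.

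**Identifying Noise and Response.** Independently for each space, let $\zeta_1$ be its scalar seed and let $\zeta_2,\dots,\zeta_K$ be independent standard Gaussians. Set

$$\phi=\phi^\infty\cdot\zeta,\qquad u_{a,\phi}=(S_a\phi^\infty)\cdot\zeta,$$

using the $\zeta$ of space $a^+$ in the second formula. In each space the map $x\mapsto x\cdot\zeta$ is a linear isometry, so $\langle\phi\psi\rangle=\phi^\infty\cdot\psi^\infty$. By (10), the $u_{a,\phi}$ are centered, jointly Gaussian and independent of the seeds, with the covariance in (9).

We check by induction that these variables obey the single-site instructions. This is immediate for seeds and linear combinations. At a product $G_a\boldsymbol\phi$, the earlier instructions express $\phi$ as a linear form in the seed and the earlier sources of its space. By the isometry, this means that

$$
\phi^\infty=\frac{\partial\phi}{\partial\zeta_1}\,e_1+\sum_{b,\psi}\frac{\partial\phi}{\partial u_{b,\psi}}\,S_b\psi^\infty .
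$$

Apply $S_{\bar a}^\top$. By (10), only the terms with $b=\bar a$ survive, so

$$
\big(S_a+\kappa_aS_{\bar a}^\top\big)\phi^\infty=S_a\phi^\infty+\kappa_a\sum_\psi\frac{\partial\phi}{\partial u_{\bar a,\psi}}\,\psi^\infty .
$$

Taking the dot product with $\zeta$ gives exactly (9). So these variables are the single-site version of the scheme, and the first assertion follows.

**Returning to the Original Coordinates.** In each space put $Z=[\mathbf z_1,\dots,\mathbf z_K]$ and $\bar{\boldsymbol\phi}=Z\phi^\infty$. Given the seeds, the rows of $Z$ are independent copies of $\zeta$ with $\zeta_1$ set to the seed's entry. So the $\bar{\boldsymbol\phi}$ have the required joint law.

The law of large numbers gives $Z^\top Z/n\to I$. The first $K$ columns of $\sqrt n\,Q_k$ are $ZU^{-1}$, where $U$ is the upper triangular Cholesky factor of $Z^\top Z/n$, and thus $U\to I$. By (12),

$$\boldsymbol\phi-\bar{\boldsymbol\phi}=Z\delta,\qquad \delta=U^{-1}\tilde\phi-\phi^\infty\to0\ \text{ in }\mathbb R^K.$$

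Hence $|Z\delta|^2/n=|U\delta|^2\to0$. Also $(Z\delta)_i\to0$ whenever row $i$ of $Z$ is bounded in probability, which holds if its seed entry is. ∎

### A.4 Reading Off the DMFT Equations

We now prove Theorem 1 in Setting 1 by applying Proposition 3 to the scheme (8). Each $m\times n$ matrix $G$ occurs there in products $G\boldsymbol\phi(t)/\sqrt n$ and $c_D\,G^\top\boldsymbol\psi(t)/\sqrt m$, where $m/n\to\rho$ and $c_D\to c$. Let $u(t)$ be the source of the first product, and let $r(t)$ be $c$ times the source of the second. Their covariances are $\langle\phi(t)\phi(s)\rangle$ and $c^2\langle\psi(t)\psi(s)\rangle$. Rule (9) becomes

$$
\frac{G\boldsymbol\phi(t)}{\sqrt n}\rightsquigarrow u(t)+\frac c{\sqrt\rho}\sum_s\frac{\partial\phi(t)}{\partial r(s)}\psi(s),\qquad
\frac{c_D\,G^\top\boldsymbol\psi(t)}{\sqrt m}\rightsquigarrow r(t)+c\sqrt\rho\sum_s\frac{\partial\psi(t)}{\partial u(s)}\phi(s),\tag{13}
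$$

with the following values.

| $G$ | $\phi,\ \psi$ | $u,\ r$ | $\rho$ | $c$ | $c/\sqrt\rho$ | $c\sqrt\rho$ |
|---|---|---|---|---|---|---|
| $X$ | $v,\ \Delta$ | $u_\Delta,\ u^0$ | $\alpha$ | $1/\sqrt\alpha$ | $1/\alpha$ | $1$ |
| $W^0(0)$ | $h^0,\ g^1$ | $u^1,\ r^0$ | $\nu$ | $1/(\gamma_0\sqrt\nu)$ | $1/(\nu\gamma_0)$ | $1/\gamma_0$ |
| $W^\ell(0),\ \ell\ge1$ | $h^\ell,\ g^{\ell+1}$ | $u^{\ell+1},\ r^\ell$ | $1$ | $1$ | $1$ | $1$ |

Within a step, the product evaluated first has a sum over $s<t$, and the product evaluated second has a sum over $s\le t$. The matrix $X$ is applied before its transpose, and each $W^\ell(0)$ is applied after its transpose. Substituting (13) into (8) gives (3) and (4), with the stated covariances. This proves existence, uniqueness, and parts 1 and 2.

For part 3, recall from A.3 that each correlation is a fixed polynomial in finitely many arguments. Under the extra assumptions, each nonzero argument is of one of three kinds:

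- a deterministic number within $O(1/D)$ of its limit;
- a standard Gaussian divided by $\sqrt{n_k}$;
- a variable $\chi_{n_{k'}-O(1)}/\sqrt{n_k}$.

We have $|\chi_n/\sqrt n-1|\le|\chi_n^2/n-1|$. The right side is the absolute value of an average of centered i.i.d. variables with all moments, so it is $O(n^{-1/2})$ in every $L^p$. Each argument is therefore within $O(D^{-1/2})$ of its limit in every $L^p$. Expanding the polynomial about the limit and applying Hölder's inequality proves part 3. ∎

## B Online SGD and Residual Networks

**Theorem 1 in Setting 2.** Give each step its own sample space, with matrix $X(t)$ and seed $\boldsymbol\epsilon(t)$. The computation is still a scheme, and the first row of the table applies to each $X(t)$ with $\alpha_B$ in place of $\alpha$.

When $X(t)$ is applied, its transpose has not yet been used, so $\Delta(t)=u_\Delta(t)+\sigma\epsilon(t)$. The transpose is then used once, and $\partial\Delta(t)/\partial u_\Delta(t)=1$, so $h^0(t)=u^0(t)+v(t)$. Sources belonging to different matrices are independent by (9). This is (5), and the rest of A.4 is unchanged. ∎

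**Theorem 2.** Use one hidden space $\mathbb R^N$ with seed $\mathbf w^L(0)$. The hidden matrices map this space to itself, which Lemma 4 and Proposition 3 allow. For $1\le\ell<L$, the corresponding lines of (8) become

$$
\begin{aligned}
\mathbf g^\ell(t)&=\mathbf g^{\ell+1}(t)+\tfrac\beta{\sqrt N}W^\ell(0)^\top\mathbf g^{\ell+1}(t)+\eta\gamma_0\beta^2\sum_{s<t}\hat C_g^{\ell+1}(t,s)\,\mathbf h^\ell(s),\\
\mathbf h^{\ell+1}(t)&=\mathbf h^\ell(t)+\tfrac\beta{\sqrt N}W^\ell(0)\mathbf h^\ell(t)+\eta\gamma_0\beta^2\sum_{s<t}\hat C_h^\ell(t,s)\,\mathbf g^{\ell+1}(s).
\end{aligned}
$$

This is again a scheme, in either setting. Substituting (13) with the last row of the table gives (7), and the rest of A.4 is unchanged. ∎
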